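# Derivative estimation and testing in generalized interaction models when the design density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with a known link whose predictor is a sum of $s$ times differentiable functions, each depending on at most $k$ of $d$ regressors. The design density is unknown and bounded. Its $k$-variate marginals are bounded below, but the density itself may vanish. For integer $s\ge 3k/2-1$, $d\ge 2k$, subexponential errors and a sufficiently large design constant, we find the minimax rate, at the worst point, for every component and each of its derivatives of order below $s$. The rate depends on how many variables are differentiated, and not on the dimension of the component. For the components themselves it is $n^{-(s-k+1)/(2s+1)}$, which for $k\ge2$ is slower than Stone's rate, and testing them is no easier. Derivatives in at least $k-1$ different variables keep the $k$-variate estimation rate. For pairwise interactions and every $d\ge3$ we also determine all integrated risks and testing rates.

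*MSC:* primary 62G08; 62G10; secondary 62C20

*Keywords:* Derivative estimation; Interaction; Marginal integration; Minimax lower bound; Positivity

## 1. Introduction

Interaction models are used because they relax additivity while keeping the effective dimension low. For a regression function $m(x)=E[Y\mid X=x]$ on $[0,1]^d$ and a known link $G$, the model of order $k$ is

$$G\{m(x)\}=\eta(x)=\sum_{J\subset\{1,\dots,d\},\ |J|\le k}f_J(x_J).\tag{1}$$

Stone (1994) and Huang (1998) showed that components with $s$ derivatives can be estimated at the rate $n^{-s/(2s+k)}$. For $k=2$ and the identity link, Sperlich et al. (2002) recovered main effects at the univariate rate. Yang, Sperlich and Härdle (2003), henceforth YSH, developed derivative estimators and derivative-based tests for $k=1$. They proposed extending these to (1) in order to group the regressors.

All this work assumes that the joint design density $\varphi$ is bounded away from zero. This is part of assumption A5 of YSH, and $1/\varphi$ appears in the variances of both their theorems. Their Lemma 1 suggests that the assumption might be unnecessary. It expresses the derivative of a component through $m$ at an arbitrary value of the other regressors, so one could use only values at which there are data. We determine how far this idea goes.

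Wahl (2014) replaces the lower bound on $\varphi$ by a positive angle between component spaces, which we do not assume. Zhang et al. (2024) avoid positivity for dose–response curves by estimating a derivative on the support and integrating it. We borrow that idea. Ferrere et al. (2026a) obtain minimax rates for functional ANOVA components under a known design. Ferrere et al. (2026b) treat additive models under unknown designs with two-sided density bounds. We know of no minimax rates for overlapping interactions when $\varphi$ may vanish.

We assume that $\varphi$ is bounded and that its $k$-variate marginals are bounded below. Each component is therefore observed over its whole domain. For $k=1$ the univariate estimation rates survive. For $k\ge2$ there is an obstruction, visible in the function

$$|x_1+x_2-1|-|x_1+x_4-1|-|x_3+x_2-1|+|x_3+x_4-1|.\tag{2}$$

It has non-zero interactions, yet it vanishes whenever the four arguments have the same sign. If the creases are smoothed over a width $w$, a design on that set sees the function only in strips of width $w$. We turn this into lower bounds and prove matching upper bounds. For example, twice differentiable pairwise interactions have minimax rate $n^{-1/5}$ instead of $n^{-1/3}$.

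Section 2 treats estimation and Section 3 discusses the result. Section 4 treats testing. Section 5 describes the least favourable designs, and the appendix contains the proofs.

## 2. Estimation of components and derivatives

Let $\mathcal A$ be the space of sums of $C^s$ functions of at most $k$ coordinates, where $1\le k<d$. Let $\|\eta\|$ be the largest supremum norm of a partial derivative of order $0,\dots,s$. Write $M_j$ for integration over $x_j\in[0,1]$. We centre with respect to Lebesgue measure, so that

$$f_J=\prod_{j\in J}(1-M_j)\prod_{j\notin J}M_j\,\eta .\tag{3}$$

Fix $J$ with $1\le|J|\le k$ and a multi-index $\nu$ with support $R\subset J$. The target is

$$\theta=D^\nu f_J,\qquad v=|\nu|,\qquad r=|R|,\qquad \bar r=\min(r,k-1).$$

Thus $r$ counts the variables that are differentiated, and $r=0$ gives $f_J$ itself. We observe $n$ independent copies of $(X,Y)$ and assume the following.

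(A1) $\eta\in\mathcal A$ and $\|\eta\|\le L$, where $s$ is an integer with $s>v$ and $s\ge3k/2-1$. In particular $s\ge k$.

(A2) $X$ has a density $\varphi\le B$ on $[0,1]^d$, and every $k$-variate marginal density is at least $1/B$.

(A3) $G^{-1}$ is $C^2$ on $[-L,L]$ with non-vanishing derivative, and $E[\exp\{|Y-m(X)|/\sigma\}\mid X]\le2$.

For the lower bounds we also need

(A4) $d\ge2k$ or $(k,d)=(2,3)$, and $B\ge B_k$, a constant depending only on $k$.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A3). Constants $C$ may depend on $k,d,s,L,B,G,\sigma$.

The counterpart of Lemma 1 of YSH follows by differentiating (1).

**Lemma 1.** *Let $\eta\in\mathcal A$, and let $\mu$ have support $A$, with $|\mu|\le s$. If $|A|=k$, then $D^\mu\eta$ depends only on $x_A$. If $|A|=k-1$, then for fixed $x_A$ it is additive in the remaining coordinates.*

The estimator uses two bandwidths $w\le h$, with $1/h$ and $h/w$ integers and

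$$h^{s-\bar r}\asymp w^{s-k+1}.\tag{4}$$

We take $h=w$ when $r\ge k-1$.

An *$A$-cell* is the set of $x\in[0,1]^d$ for which $x_A$ lies in a given grid cube of side $w$. It is *full* if $|A|=k$. A *block* is defined in the same way, with $A=R$ and side $h$. There are $h^{-r}$ blocks.

For $u\in\mathbb R^n$ and a full cell $Q$, let $|u|_Q$ be the average of $|u_i|$ over $X_i\in Q$. For a block $\mathcal B$, put $p_{\mathcal B}(u)=|u|_{\mathcal B}$ if $r=k$. Otherwise put

$$p_{\mathcal B}(u)=\max_{A\supset R,\ |A|=k-1}\ \ \operatorname*{average}_{A\text{-cells }Q'\subset\mathcal B}\ \ \max_{\text{full cells }Q\subset Q'}|u|_Q .\tag{5}$$

Let $\mathcal B$ be the block determined by $x_R$. We look for weights $\omega_i(x)$ such that, for all $\eta\in\mathcal A$ and $u\in\mathbb R^n$,

$$\Big|D^\nu f_J(x)-\sum_i\omega_i(x)\eta(X_i)\Big|\le Ch^{s-v}\|\eta\|,\qquad
\Big|\sum_i\omega_i(x)u_i\Big|\le Ch^{s-v}w^{-s}p_{\mathcal B}(u).\tag{6}$$

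These convex constraints involve the observed regressors but not $\varphi$. We take the solution of least Euclidean norm, and zero weights if there is no solution.

The link is removed by one linearization, as in Horowitz and Mammen (2004). Splitting the sample affects only constants, so suppose that an independent pilot sample of size $n$ is available. Let $\mathcal N$ be a minimal $w^{s/2}$-net of $\{G^{-1}\circ\eta:\eta\in\mathcal A,\ \|\eta\|\le L\}$ in the supremum norm, contained in that set. Let $\ell_Q(g)$ be the average of $\{Y_i-g(X_i)\}^2$ over the pilot observations in $Q$. Choose $\tilde m\in\mathcal N$ to minimize

$$\max_{Q\text{ full}}\Big\{\ell_Q(\tilde m)-\min_{g\in\mathcal N}\ell_Q(g)\Big\},$$

and set

$$\hat\theta(x)=\sum_i\omega_i(x)\big[G\{\tilde m(X_i)\}+G'\{\tilde m(X_i)\}\{Y_i-\tilde m(X_i)\}\big].\tag{7}$$

Define the minimax risks

$$\mathcal R_{\rm pt}^2=\inf_{\hat\theta}\sup_{\mathcal P}\sup_xE\{\hat\theta(x)-\theta(x)\}^2,\qquad
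\mathcal R_{\rm int}^2=\inf_{\hat\theta}\sup_{\mathcal P}E\|\hat\theta-\theta\|_2^2,$$

where $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Put

$$\kappa=\bar r+\frac{(2s+1)(s-\bar r)}{s-k+1}.\tag{8}$$

**Theorem 1.** *Under* (A1)–(A4),

$$\mathcal R_{\rm pt}\asymp n^{-(s-v)/\kappa}.$$

*If $r\in\{0,k-1,k\}$, then $\mathcal R_{\rm int}$ has the same order. The upper bounds on both risks hold for every $r$ and without* (A4).

## 3. Discussion of the rates

For $r\ge k-1$ we have $\kappa=2s+k$, which gives the $k$-variate rate of Stone (1982). With $k=1$ and $s=p+1$, this is the rate in Theorem 1 of YSH. That rate therefore needs neither positivity nor smoothness of $\varphi$.

For $r\le k-2$ we have $\kappa>2s+k$. In particular, every component has the rate

$$n^{-(s-k+1)/(2s+1)},$$

which is the univariate rate for a derivative of order $k-1$.

The exponent does not depend on $|J|$. Hence the oracle rate $n^{-(s-v)/(2s+|J|)}$, available when the other components are known, holds for $\mathcal R_{\rm pt}$ exactly when $|J|=k$ and $r\ge k-1$. Once interactions are admitted, no derivative of a main effect keeps the univariate rate.

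All our lower bounds hold for Gaussian errors of known variance. They also hold for binary responses when $0<G^{-1}<1$ and $\sigma\ge2$. For $r\in\{0,k-1,k\}$ they use one fixed design, which may be revealed to the statistician.

Requiring $\varphi$ to be smooth and strictly positive, without uniform constants, does not help. Periodic convolution with a positive smooth product kernel preserves (A2), and it approximates any design to within $n^{-2}$ in total variation.

We do not determine the integrated risk or the testing rate for $1\le r\le k-2$, a range that is empty for $k\le2$. For $k\ge3$ and $d<2k$, our lower bounds cover only $r\ge k-1$. The estimator (7) uses the constants of the model and is meant to establish attainability.

## 4. Hypothesis testing on components and derivatives

Consider the hypotheses of YSH with constant weight function,

$$\mathrm H_0:\ \theta=0\qquad\text{against}\qquad \mathrm H_n:\ \|\theta\|_2\ge\rho .$$

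Fix positive error probabilities with $\alpha_I+\alpha_{II}<1$. Let $\rho_n^*$ be the infimum of the $\rho$ for which some test meets both uniformly over $\mathcal P$.

Compute (7) on two independent samples with the same pilot, and put

$$T=\int\hat\theta_1\hat\theta_2 .\tag{9}$$

We reject when $T>Kh^{2(s-v)}$, for a large constant $K$.

**Theorem 2.** *Under* (A1)–(A3), *$\rho_n^*=O(n^{-(s-v)/(\kappa-r/2)})$. Under* (A4) *this is sharp for $r\in\{0,k-1,k\}$, that is,*

$$\rho_n^*\asymp\begin{cases}n^{-(s-k+1)/(2s+1)},&r=0,\\ n^{-2(s-v)/(4s+k+1)},&r=k-1,\\ n^{-2(s-v)/(4s+k)},&r=k.\end{cases}$$

Thus detecting a component in its own norm is as hard as estimating it. A derivative in $k$ different variables keeps the classical testing rate (Ingster and Suslina, 2003). These statements use different distances, so they do not rank two tests against the same alternative.

Table 1 gives the full answer for the pairwise interaction model, Eq. (13) of YSH.

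**Table 1.** Exponents $a$ in the rates $n^{-a}$ for $k=2$, $d\ge3$, $s\ge2$ and $1\le v<s$. Oracle exponents are in brackets where they differ.

| Target | Estimation | Testing |
|---|---|---|
| $f_\alpha$ | $\frac{s-1}{2s+1}\ \left[\frac{s}{2s+1}\right]$ | $\frac{s-1}{2s+1}\ \left[\frac{2s}{4s+1}\right]$ |
| $f_\alpha^{(v)}$ | $\frac{s-v}{2s+2}\ \left[\frac{s-v}{2s+1}\right]$ | $\frac{2(s-v)}{4s+3}\ \left[\frac{2(s-v)}{4s+1}\right]$ |
| $f_{\alpha\beta}$ | $\frac{s-1}{2s+1}\ \left[\frac{s}{2s+2}\right]$ | $\frac{s-1}{2s+1}\ \left[\frac{s}{2s+1}\right]$ |
| $\partial_\alpha^vf_{\alpha\beta}$ | $\frac{s-v}{2s+2}$ | $\frac{2(s-v)}{4s+3}\ \left[\frac{s-v}{2s+1}\right]$ |
| Mixed derivatives of $f_{\alpha\beta}$ | $\frac{s-v}{2s+2}$ | $\frac{s-v}{2s+1}$ |

## 5. Some least favourable designs

Call $\Omega\subset[0,1]^d$ *$\beta$-thick* if every section obtained by fixing $k$ coordinates has measure at least $\beta$. The uniform law on such a set satisfies (A2) with $B=1/\beta$. In each example $X$ is uniform on $\Omega$.

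Relabel so that $R=\{1,\dots,r\}$ and $J=\{1,\dots,|J|\}$. Let $c>0$ be a small constant. Let $\chi$ be a smooth function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. We require $\chi'>0$ in between, and $\chi^{(j)}(1/2)\ne0$ for $1\le j\le s$.

### 5.1. A smoothed crease: $r\le k-2$, $d\ge2k$

This example generalizes (2). Pair $x_j$ with $y_j=x_{k+j}$, and put

$$u_j^0=\chi\Big(\tfrac12+\frac{x_j-1/2}{h}\Big),\quad u_j^1=\chi\Big(\tfrac12+\frac{y_j-1/2}{h}\Big)\qquad(j\le r),$$

$$u_j^0=\chi(x_j),\quad u_j^1=\chi(y_j)^2\qquad(r<j\le k).$$

For $e\in\{0,1\}^k$ write $u^e=(u_1^{e_1},\dots,u_k^{e_k})$, and let $\bar e=\mathbf 1-e$.

For $u\in[0,1]^k$ and a non-integer constant $t_0$, set

$$t=\sum_{j>r}u_j-t_0,\qquad \Sigma=t+h\sum_{j\le r}u_j .$$

Expand $\Sigma^{k-1}=P_1+P_0$ as a polynomial in $u_1,\dots,u_r,t$, where $P_1$ collects the monomials divisible by $u_1\cdots u_r$. If $r=0$, then $P_0=0$. Let $\zeta$ be smooth, equal to $1$ on $[-k,k]$ and to $0$ outside $[-2k,2k]$. With $\lambda=ch^{s-r}$, define

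$$H=\lambda\{P_1+\zeta(t/h)P_0\},\qquad F=H\,\chi(\Sigma/w),\qquad \eta=\sum_e(-1)^{|e|}F(u^e).$$

The support is $\Omega=\Omega_*\cup\bigcup_e\Omega_e$, where:

- $\Omega_*$ is the set on which $u_j^0=u_j^1$ for some $j$.
- $\Omega_e$ is the set on which $0<u_j^{e_j}<1$ for all $j\le r$, and $u^{\bar e}$ equals $\mathbf 1$ if $\Sigma(u^e)>0$ and $\mathbf 0$ otherwise.

### 5.2. Three regressors: $k=2$, $d=3$, $r=0$

Choose signs $\epsilon_i$, $i\in\mathbb Z/40\mathbb Z$, such that for every $j$ the pairs $(\epsilon_i,\epsilon_{j-i})$ take all four values. Random signs fail with probability at most $160(3/4)^{19}<1$, so such signs exist.

Let $F$ be continuous, $80$-periodic and linear between integers, with $F(2i)=0$ and $F(2i+1)=\epsilon_i$. Let $F_w$ be its convolution with an even smooth probability density rescaled to $[-w,w]$.

Choose $l\ge1$ such that the $l$th Fourier coefficient of $F(80\,\cdot)$ is non-zero. Let $\phi$ be the increasing bijection of $[0,1]$ whose inverse has derivative $1+\frac12\cos(2\pi ly)$. Put

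$$a_1=80\{x_1-\phi(x_2)\},\qquad a_2=80\{\phi(x_2)-x_3\},\qquad a_3=80(x_3-x_1),$$

$$\Omega=\Big\{\sum_{i=1}^3F(a_i)=0\Big\},\qquad \eta=cw^{s-1}\sum_{i=1}^3F_w(a_i).$$

### 5.3. Many bumps: $r\ge k-1$, $d\ge k+1$

Let $I$ range over the grid cubes of side $w$ in $[0,1/2]^r$. Let $b_I(x_R)$ be a fixed non-zero smooth bump rescaled to $I$. If $r=0$ there is a single index, and $b_I=1$.

For $r=k$, take $\Omega=[0,1]^d$ and $\eta_I=cw^sb_I$. For $r=k-1$, take

$$\Omega=\{x_R\notin[0,1/2]^r\}\cup\{x_k>1/2\iff x_{k+1}>1/4\},$$

$$\eta_I=cw^sb_I(x_R)\Big\{\chi\Big(\frac{x_k-1/2}{w}\Big)-\chi\Big(\frac{x_{k+1}-1/4}{w}\Big)\Big\}.$$

In both cases $\eta=\sum_I\xi_I\eta_I$, with signs $\xi_I$.

**Lemma 2.** *In each example $\Omega$ is $\beta$-thick, with $\beta>0$ depending only on $k$, and $\|\eta\|\le Cc$. For a suitable $t_0$ and all small $w$:*

(a) *In 5.1 and 5.2, $E\eta(X)^2\le Cc^2h^rw^{2s+1}$.*

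(b) *In 5.1, $|\theta(1/2,\dots,1/2)|\ge ch^{s-v}/C$. If $r=0$, then $\|\theta\|_2\ge ch^s/C$ in both 5.1 and 5.2.*

(c) *In 5.3, $E\eta_I(X)^2\le Cc^2w^{2s+k}$. Moreover $\theta=\sum_I\xi_I\theta_I$, where the $\theta_I$ have disjoint supports and $\|\theta_I\|_2^2\asymp c^2w^{2(s-v)+r}$.*

## Appendix

Together with (4), the bandwidths are determined by

$$nh^{\bar r}w^{2s+1}\asymp1\ \text{ for estimation},\qquad nh^{\bar r-r/2}w^{2s+1}\asymp1\ \text{ for testing}.\tag{A.1}$$

In both cases $w$ is of the order of a negative power of $n$. We have $n\gtrsim w^{-2s-1}$ if $k\ge2$, and $n\gtrsim w^{-2s-1/2}$ if $k=1$. By (A1),

$$nw^{2k}\to\infty,\qquad nw^{k+s}\gtrsim w^{-k/2}.\tag{A.2}$$

"With high probability" means with probability $1-O(n^{-2})$, uniformly over $\mathcal P$. By (A2) and Chernoff's inequality, every full cell contains $\asymp nw^k$ observations with high probability.

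We identify $\eta$ with the vector $(\eta(X_i))_i$ inside $|\cdot|_Q$ and $p_{\mathcal B}$, and write

$$e_Q=w^s\|\eta\|+|\eta|_Q,\qquad \delta=1/(8B^2).$$

**Lemma A.1.** *With high probability, the following holds for all $\eta\in\mathcal A$, all $S$ with $|S|=k$ and all $S$-cells $Q$. There is a set $Z_Q\subset[0,1]^{S^c}$ of measure at least $\delta$ such that*

$$|D^\mu\eta(x)|\le Cw^{-|\mu|}e_Q$$

*whenever $x\in Q$, $x_{S^c}\in Z_Q$, $\mu$ is supported in $S$ and $|\mu|\le s$.*

**Proof.** Approximate each $f_J$ by piecewise Taylor polynomials. This puts $\eta$ within $Cw^s\|\eta\|$, uniformly, of an element of a fixed linear space $V$ of dimension $O(w^{-k})$.

The sets $\{|g|\le a\}$, for $g\in V$ and $a\ge0$, have VC dimension $O(w^{-k})$. By (A.2) and the Vapnik–Chervonenkis inequality, with high probability their frequencies within every full cell differ from their conditional probabilities by at most $1/4$.

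At least half of the observations in $Q$ satisfy $|\eta(X_i)|\le2|\eta|_Q$. Passing to the approximant and back gives

$$P\{|\eta(X)|\le Ce_Q\mid X\in Q\}\ge1/4 .$$

By (A2), the set $\{x\in Q:|\eta(x)|\le Ce_Q\}$ has Lebesgue measure at least $2\delta w^k$. Let $Z_Q$ consist of the $z$ at which its section has measure at least $\delta w^k$. By Fubini's theorem, $Z_Q$ has measure at least $\delta$.

We now use the Remez inequality (Brudnyi and Ganzburg, 1973). It says that a polynomial of degree below $s$, bounded by $1$ on a subset of $[0,1]^k$ of measure $\delta$, has coefficients bounded by $C(s,k,\delta)$. For $z\in Z_Q$, apply it to the rescaled Taylor polynomial of $\eta(\cdot,z)$ on the cube. The remainder has $\mu$th derivative at most $Cw^{s-|\mu|}\|\eta\|$, and the claim follows. □

The next lemma carries this bound to points outside the support of the design.

**Lemma A.2.** *On the event of Lemma A.1, let $\mu$ have support $A$, with $|A|=k-1$ and $|\mu|\le s$. For every $A$-cell $Q'$,*

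$$\sup_{Q'}|D^\mu\eta|\le Cw^{-|\mu|}e_{Q'},\qquad e_{Q'}:=\max_{\text{full }Q\subset Q'}e_Q .$$

**Proof.** Fix $x_A$, and put $\varepsilon=Cw^{-|\mu|}e_{Q'}$ with the constant of Lemma A.1. By Lemma 1,

$$D^\mu\eta(x)=\sum_{j\notin A}\psi_j(x_j)$$

with continuous $\psi_j$.

Fix $j\notin A$ and let $N=\lfloor1/\delta\rfloor+1$. Any $N$ values of $x_j$ determine $N$ cells $Q$ with index set $A\cup\{j\}$, not necessarily distinct. Two of the corresponding sets $Z_Q$ have a common point $z$. Evaluating $D^\mu\eta$ at $z$ shows that two of the $N$ values of $\psi_j$ differ by at most $2\varepsilon$.

The range of $\psi_j$ is an interval, so its length is at most $2N\varepsilon$. Thus $D^\mu\eta(x_A,\cdot)$ oscillates by at most $2dN\varepsilon$. By Lemma A.1, its absolute value is at most $\varepsilon$ somewhere. □

**Lemma A.3.** *On the same event, weights satisfying (6) exist for every $x$. They vanish outside the block $\mathcal B$, and*

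$$\sum_i\omega_i(x)^2\le \frac{Ch^{2(s-v)}}{nh^{\bar r}w^{2s+1}} .\tag{A.3}$$

**Proof.** We first show that

$$\sup_{\mathcal B}|D^\nu\eta|\le Ch^{s-v}\{\|\eta\|+w^{-s}p_{\mathcal B}(\eta)\}.\tag{A.4}$$

For $r=k$ this follows from Lemmas 1 and A.1. For $r=k-1$ it is Lemma A.2.

For $r\le k-2$ we integrate derivatives, which reduces dimension as in Hall and Yatchew (2007). Put $\bar e=w^s\|\eta\|+p_{\mathcal B}(\eta)$. For $A\supset R$, let

$$\partial_A=\prod_{j\in A}\partial_j,\qquad \Phi_A(x_A)=\sup_z|\partial_A\eta(x_A,z)| .$$

We claim that the average of $\Phi_A$ over $\mathcal B$ is at most $Cw^{1-k}\bar e$ whenever $|A|\le k-1$. For $|A|=k-1$ this follows from Lemma A.2 and (5). For smaller $A$, changing one coordinate at a time gives

$$\Phi_A(x_A)\le\inf_z|\partial_A\eta(x_A,z)|+\sum_{j\notin A}\int_0^1\Phi_{A\cup\{j\}}(x_A,x_j)\,dx_j .$$

Choose $A'\supset A$ with $|A'|=k-1$. By Lemma A.1, the infimum is at most $Cw^{1-k}e_{Q'}$ for every $A'$-cell $Q'$ compatible with $x_A$. Its average over $\mathcal B$ is therefore at most $Cw^{1-k}\bar e$. The claim follows by downward induction.

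Now apply Taylor's formula and the equivalence of norms on polynomials to $\partial_R\eta(\cdot,z)$, on a cube of side $h$. This gives

$$\sup_{\mathcal B}|D^\nu\eta|\le C\{h^{s-v}\|\eta\|+h^{r-v}w^{1-k}\bar e\}.$$

For $r=0$ this bound is immediate from the claim. Since $h^{r-v}w^{1-k}\asymp h^{s-v}w^{-s}$ by (4), we obtain (A.4).

By (3), $|D^\nu f_J(x)|\le2^k\sup_{\mathcal B}|D^\nu\eta|$. The passage to weights is the duality of optimal recovery (Donoho, 1994). Regard $D^\nu f_J(x)$ as a linear functional on the graph

$$\{(\eta,(\eta(X_i))_i):\eta\in\mathcal A\}\subset\mathcal A\times\mathbb R^n .$$

It is dominated by the seminorm $Ch^{s-v}\{\|\eta\|+w^{-s}p_{\mathcal B}(u)\}$. Extend it by the Hahn–Banach theorem. Its restrictions to the two factors give (6).

Finally, $|u|_Q^2\le C(nw^k)^{-1}\sum_{X_i\in Q}u_i^2$, and the average in (5) has $h^rw^{1-k}$ terms. Hence, in all cases,

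$$p_{\mathcal B}(u)^2\le C(nh^{\bar r}w)^{-1}\sum_{X_i\in\mathcal B}u_i^2 .$$

With (6), this proves the assertion on the support and (A.3). □

**Lemma A.4.** *With high probability, conditionally on the pilot sample and all regressors, $\hat\theta(x)$ has bias $O(h^{s-v})$ and variance at most a constant times the right side of (A.3), uniformly in $x$. Its restrictions to different blocks are conditionally independent.*

**Proof.** The entropy bound for smooth classes (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $\log|\mathcal N|\le Cw^{-k/2}$.

Put $\Delta_Q(g)=E[(g-m)^2(X)\mid X\in Q]$. Given $X\in Q$, the variable $(Y-g)^2-(Y-m)^2$ has mean $\Delta_Q(g)$. By (A3), its $j$th absolute moment is at most $j!\,C^j\Delta_Q(g)$ for $j\ge2$. Bernstein's inequality, a union bound and (A.2) give, with high probability,

$$|\ell_Q(g)-\ell_Q(m)-\Delta_Q(g)|\le\tfrac12\Delta_Q(g)+Cw^s$$

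for all $g\in\mathcal N$ and all full $Q$.

It follows that $\min_g\ell_Q(g)=\ell_Q(m)+O(w^s)$, and that the net point nearest to $m$ has criterion value $O(w^s)$. The same is then true of $\tilde m$, so $\max_Q\Delta_Q(\tilde m)=O(w^s)$. A second application of Bernstein's inequality, to the main sample, gives

$$\max_Q|(\tilde m-m)^2|_Q=O(w^s).$$

The bracket in (7) has bounded conditional variance. Its conditional mean is $\eta(X_i)+u_i$, where $|u_i|\le C(\tilde m-m)^2(X_i)$. Thus $p_{\mathcal B}(u)=O(w^s)$. The conclusions follow from (6) and Lemma A.3. □

**Proof of Lemma 2.**

*Example 5.1: thickness.* Fix $k$ coordinates. If they omit both $x_j$ and $y_j$ for some $j$, the section of $\Omega_*$ has measure at least $1/9$. Otherwise they contain one member of each pair, and so determine some $u^e$. If $u_j^{e_j}\in\{0,1\}$ for some $j\le r$, the section of $\Omega_*$ has measure at least $1/3$. If not, the section of $\Omega_e$ has measure at least $3^{-k}$.

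*Smoothness.* Derivatives are taken in the original coordinates. Every monomial of $P_1$ carries a factor $h^r$, and $|t|\le2kh$ on the support of $\zeta(t/h)$. Hence $|D^\mu H|\le C\lambda h^{r-|\mu|}$.

Outside the strip $0\le\Sigma\le w$, the function $F$ equals $0$ or $H$. Inside it $|t|\le kh$, so $F=\lambda\Sigma^{k-1}\chi(\Sigma/w)$. The derivatives of $\Sigma/w$ of order $j\ge1$ are $O(w^{-j})$, and $\lambda w^{k-1}\asymp cw^s$. Altogether,

$$|D^\mu F|\le Cch^{s-|\mu|}\qquad(|\mu|\le s).\tag{A.5}$$

In particular $\|\eta\|\le Cc$.

*Size on the support.* On $\Omega_*$ the terms of $\eta$ cancel in pairs. On $\Omega_e\cap\{\Sigma(u^e)\le0\}$, monotonicity gives $\Sigma\le0$ at all $2^k$ corners, so $\eta=0$ again. On the rest of $\Omega_e$, all corners satisfy $\Sigma\ge\Sigma(u^e)>0$.

The polynomial $P_1$ has degree less than $k-r$ in $u_{r+1},\dots,u_k$. Each term of $\zeta(t/h)P_0$ omits one of $u_1,\dots,u_r$. So $H$ is a sum of functions that each omit a variable, and its alternating sum over the corners vanishes. Subtracting this sum from $\eta$ gives

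$$|\eta|\le Ccw^s\,1\{0<\Sigma(u^e)<w\}\qquad\text{on }\Omega_e .$$

On $\Omega_e$, each of $r$ coordinates is confined to an interval of length $h/3$. Given these coordinates, the indicator confines $t$ to an interval of length $w$ within $kh$ of zero.

Since $t_0$ is not an integer, for small $h$ this forces some $u_j^{e_j}$ with $j>r$ into a fixed compact subset of $(0,1)$. There it has a bounded density under Lebesgue measure. The event therefore has measure $O(h^rw)$, which proves (a).

*The target.* Let $U$ be uniform on $[0,1]$, and define signed measures

$$\pi_j=\delta_{\chi(1/2)}-\operatorname{Law}\{\chi(U)\}\qquad(r<j\le|J|),$$

$$\pi_j=\operatorname{Law}\{\chi(U)\}-\operatorname{Law}\{\chi(U)^2\}\qquad(|J|<j\le k).$$

In (3), only the terms with $e_j=0$ for all $j\in J$ survive. Hence

$$\theta(1/2,\dots,1/2)=\int D^\nu F\;d\pi_{r+1}(u_{r+1})\cdots d\pi_k(u_k),$$

where $D^\nu F$ is evaluated at $x_1=\dots=x_r=1/2$.

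Put $q=k-1-r\ge1$. We have $F=\lambda P_1$ for $t>2kh$, and $F=0$ for $t<-kh$. So for $t\ne0$,

$$h^{v-s}D^\nu F\longrightarrow c\,\frac{(k-1)!}{q!}\prod_{j\le r}\chi^{(\nu_j)}(1/2)\;t_+^q ,$$

and the convergence is bounded by (A.5).

The convolution $\pi=\pi_{r+1}*\dots*\pi_k$ is non-zero, because the Fourier transforms of its factors are non-zero entire functions. The continuous function

$$t_0\longmapsto\int(a-t_0)_+^q\,d\pi(a)$$

has $(q+1)$th distributional derivative $\pm q!\,\pi$. It is therefore non-zero on an interval. Choose a non-integer $t_0$ in this interval for which $\{t=0\}$ is null under $\bigotimes_j|\pi_j|$. Only countably many values are excluded. Dominated convergence proves the first part of (b).

If $r=0$, then $F/\lambda\to t_+^q$ uniformly. Thus $\theta/\lambda$ converges uniformly to a continuous function that is non-zero at the centre. This proves the second part of (b).

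*Example 5.2.* Write $a_1=2j_1+t_1$ with $j_1$ an integer and $|t_1|\le1$. Then $F(a_1)=\epsilon t_1$ for some sign $\epsilon$. The $t_2\in[-1,1]$ for which $t_3=-t_1-t_2$ also lies in $[-1,1]$ form an interval of length at least $1$.

For each such $t_2$, the choice of signs provides $j_2,j_3$ with $j_1+j_2+j_3=0$ and $F(2j_i+t_i)=\epsilon t_i$ for $i=2,3$. The three values of $F$ then sum to zero. So for every $a_1$, the equation defining $\Omega$ holds on a set of $a_2$ of length at least $1$ in each period. By symmetry, and because $(\phi^{-1})'\ge1/2$, the set $\Omega$ is $(1/160)$-thick.

We have $|F_w^{(j)}|\le Cw^{1-j}$ for $j\ge1$, and $|F_w-F|\le w$. Also $F_w=F$ except within $w$ of the integers. These facts give $\|\eta\|\le Cc$ and (a).

Finally, $\eta/(cw^{s-1})$ converges uniformly to $\sum_iF(a_i)$. The $\{1,2\}$ component of this limit is non-zero, because $F$ is not affine. Its $\{1\}$ component is

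$$\frac12\int_0^1F\{80(x_1-y)\}\cos(2\pi ly)\,dy,$$

which is non-zero by the choice of $l$. Since $h^s\asymp w^{s-1}$, this proves (b).

*Example 5.3.* The case $r=k$ follows by scaling, so let $r=k-1$. Every line parallel to one of the first $k+1$ axes meets $\Omega$ in length at least $1/4$. Hence $\Omega$ is $(1/4)$-thick.

On $\Omega$, the function $\eta_I$ vanishes unless $x_R\in I$ and either $0<x_k-1/2<w$ or $0<x_{k+1}-1/4<w$. This event has probability $O(w^k)$.

By (3), $\theta_I$ is $cw^sD^\nu b_I$ times a factor. The factor is $-1/4$ if $J=R$, and $(1-M_k)\chi\{(x_k-1/2)/w\}$ if $J=R\cup\{k\}$. In either case its $L^2$ norm is of order one. Scaling gives (c) and $\|\eta\|\le Cc$. □

**Proof of Theorem 1.** Truncate (7) to $[-2^kL,2^kL]$. By Lemma A.4 and (A.1), its mean squared error is $O(h^{2(s-v)})$, uniformly in $x$. Solving (4) and (A.1) gives $h\asymp n^{-1/\kappa}$. This proves the upper bounds.

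For the lower bounds, use Gaussian errors of variance $\sigma^2/4$, or binary responses when they are admissible. In both cases, the Kullback–Leibler divergence between samples with predictors $\eta$ and $\eta'$ is at most $CnE(\eta-\eta')^2(X)$. For small $c$, the examples of Section 5 belong to $\mathcal P$.

Let $r\le k-2$. Compare the predictor $0$ with that of 5.1, or of 5.2 if $(k,d)=(2,3)$. By Lemma 2(a) and (A.1), the divergence is at most $Cc^2$. Lemma 2(b) and Le Cam's two-point bound give the lower bound on $\mathcal R_{\rm pt}$ in 5.1, and on $\mathcal R_{\rm int}$ whenever $r=0$.

Let $r\ge k-1$, and use 5.3. Changing one sign gives divergence at most $Cc^2nw^{2s+k}\le Cc^2$. By Lemma 2(c) and Assouad's lemma (Tsybakov, 2009, Chapter 2), $\mathcal R_{\rm int}\gtrsim w^{s-v}$.

Since $\mathcal R_{\rm pt}\ge\mathcal R_{\rm int}$, all cases are covered. □

**Proof of Theorem 2.** Use the testing bandwidths, and put $\rho=h^{s-v}\asymp n^{-(s-v)/(\kappa-r/2)}$.

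Condition as in Lemma A.4, and write $\hat\theta_l=\theta+b_l+W_l$ for $l=1,2$. Here $\|b_l\|_\infty\le C\rho$. The $W_l$ are independent and centred, with $EW_l(x)^2\le C\rho^2h^{-r/2}$.

Each block has volume $h^r$. Independence across blocks and the Cauchy–Schwarz inequality within them give, for fixed $g$,

$$E\langle W_l,g\rangle^2\le C\rho^2h^{r/2}\|g\|_2^2,\qquad\text{and hence}\qquad E\langle W_1,W_2\rangle^2\le C\rho^4 .$$

It follows that

$$E(T-\|\theta\|_2^2)^2\le C\rho^2(\|\theta\|_2^2+\rho^2).$$

By Chebyshev's inequality, for $K\ge1$ both error probabilities are at most $C/K+O(n^{-2})$ against the alternative $\|\theta\|_2^2\ge2K\rho^2$. This proves the upper bound.

For $r=0$ and $k\ge2$, the two choices in (A.1) agree. The two-point comparison in the proof of Theorem 1 has $\theta=0$ on one side and $\|\theta\|_2\ge c\rho/C$ on the other. For small $c$, its total variation distance is below $1-\alpha_I-\alpha_{II}$. This proves the lower bound in that case.

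For $r\ge k-1$ we use Ingster's mixture method, with independent uniform signs in 5.3. Every alternative has $\|\theta\|_2\ge c\rho/C$. Let $\Lambda_\xi$ be the likelihood ratio of one observation with respect to the predictor $0$, and put $a_\xi=m_\xi-G^{-1}(0)$.

Let $V_0$ be the null variance. Then $E_0[\Lambda_\xi\Lambda_{\xi'}\mid X]$ equals $\exp(a_\xi a_{\xi'}/V_0)$ for Gaussian responses, and $1+a_\xi a_{\xi'}/V_0$ for binary responses. On the support of $\eta_I$,

$$a_\xi=(G^{-1})'(0)\,\xi_I\eta_I+O(\eta_I^2).$$

Therefore $E_0\Lambda_\xi\Lambda_{\xi'}=1+\sum_IZ_I$, where $Z_I$ depends only on $(\xi_I,\xi_I')$. Moreover $|Z_I|\le CE\eta_I^2$, and the mean of $Z_I$ over the signs is at most $CE\eta_I^4$.

Hoeffding's lemma and Lemma 2(c) now bound the chi-squared divergence of the mixture from the null by

$$\prod_IEe^{nZ_I}-1\le\exp\big(Cnw^{4s}+Cc^4n^2w^{4s+2k-r}\big)-1 .$$

Here $n\asymp w^{-(2s+k-r/2)}$ and $s\ge k$, so the exponent is at most $o(1)+Cc^4$. Taking $c$ small completes the proof. □

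## References

Brudnyi, Yu.A., Ganzburg, M.I., 1973. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7, 345–356.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Ferrere, B., Bousquet, N., Gamboa, F., Loubes, J.-M., 2026a. A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

Ferrere, B., Gamboa, F., Loubes, J.-M., 2026b. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Hall, P., Yatchew, A., 2007. Nonparametric estimation when data on derivatives are available. Ann. Statist. 35, 300–323.

Horowitz, J.L., Mammen, E., 2004. Nonparametric estimation of an additive model with a link function. Ann. Statist. 32, 2412–2443.

Huang, J.Z., 1998. Projection estimation in multiple regression with application to functional ANOVA models. Ann. Statist. 26, 242–272.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

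Sperlich, S., Tjøstheim, D., Yang, L., 2002. Nonparametric estimation and testing of interaction in additive models. Econom. Theory 18, 197–251.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053.

Stone, C.J., 1994. The use of polynomial splines and their tensor products in multivariate function estimation. Ann. Statist. 22, 118–184.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wahl, M., 2014. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Yang, L., Sperlich, S., Härdle, W., 2003. Derivative estimation and testing in generalized additive models. J. Statist. Plann. Inference 115, 521–542.

Zhang, Y., Chen, Y.-C., Giessing, A., 2024. Nonparametric inference on dose-response curves under positivity violations via integrated derivative effects. arXiv:2405.09003.
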